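# Minimax location estimation in a semiparametric two-component mixture model with symmetric contamination of unknown center

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a location-scale distribution contaminated, in an unknown proportion of at most $\epsilon$, by an arbitrary density that is symmetric about an unknown center. We ask how well the location can be recovered in the worst case. Without symmetry the minimax bias is of order $\epsilon$, and with symmetry about the location itself it is zero. For a normal component we show that, as $\epsilon\to0$, the minimax bias is asymptotic to $\epsilon^{3/2}/3$ if the variance is known and to $72^{1/4}\epsilon^{5/4}/5$ if it is not. The normal is the only exception to the bound $O(\epsilon^{3/2})$ within a class of smooth symmetric families that includes the logistic and Student families. For a normal component and $\epsilon\le1/5$ we also determine the minimax rate jointly in $\epsilon$ and the sample size, and attain it without knowledge of $\epsilon$.

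**Keywords and phrases:** Contamination, identifiability, minimax bias, minimum distance estimator, mixture models, robust statistics.

## 1. Introduction

The basic model of robust location estimation is

$$g(x)=(1-p)f_\sigma(x-\theta)+p\,h(x),\qquad 0\le p\le\epsilon, \tag{1.1}$$

where $f$ is a known even density, $f_\sigma(x)=f(x/\sigma)/\sigma$, and $h$ is the contamination. Two cases go back to Huber (1964). If $h$ is symmetric about $\theta$, then $\theta$ is the center of $g$ and can be estimated without asymptotic bias. If $h$ is arbitrary and $f$ is the standard normal density $\phi$, a bias of $\Phi^{-1}\{1/(2-2\epsilon)\}\sim(\pi/2)^{1/2}\epsilon$ standard deviations is unavoidable.

Between these cases lies the semiparametric mixture

$$g(x)=(1-p)f_\sigma(x-\theta)+p\,\eta(x-\mu), \tag{1.2}$$

where $\eta$ is an unknown even density and its center $\mu$ is also unknown. This is the location-scale case of the model of Ma and Yao (2015), who name robust modeling as one of its uses.

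For a completely known first component, Bordes et al. (2006) studied identifiability, and Bordes and Vandekerkhove (2010) and Maiboroda and Sugakova (2011) obtained asymptotically normal estimators. Hohmann and Holzmann (2013) allowed an unknown $\theta$, under conditions on the tails of the characteristic functions. Xiang et al. (2014) and Ma and Yao (2015) treated a general parametric component, and the latter derived the efficient score. Xiang et al. (2019) survey this work. The asymptotic results in these papers concern a fixed $\eta$ at which the parameters are identified.

Robustness, however, is a statement about the least favorable contamination. We therefore ask how much of Huber's bias is removed by symmetry about an unknown center. To our knowledge this question has not been studied.

The answer differs from both classical cases. For normal $f$, the location is not identifiable for any $\epsilon>0$. As $\epsilon\to0$, the unavoidable bias has order $\epsilon^{3/2}$ when $\sigma$ is known and $\epsilon^{5/4}$ when it is unknown, and we find both constants. For normal $f$, $\epsilon\le1/5$ and $n$ observations, the minimax rates in the two cases are

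$$n^{-1/2}+\frac{\epsilon}{\{\log(e+n\epsilon^2)\}^{1/6}}+\epsilon^{3/2}
\qquad\text{and}\qquad
n^{-1/2}+\frac{\epsilon}{\{\log(e+n\epsilon^2)\}^{1/10}}+\epsilon^{5/4}.$$

Section 2 describes the densities at which the location is ambiguous. Section 3 gives the minimax bias, and Section 4 gives the minimax rate and an estimator attaining it. Section 5 compares the results with existing ones, and Section 6 lists open points. The regularity conditions C1–C3 and the proofs are in the Appendix.

## 2. Identifiability

We call $(p,\theta,\sigma,\mu,\eta)$ a *representation* of the density (1.2), and write $w=1-p$. In Examples 1 and 2 of Ma and Yao (2015), the competing representations share the parametric density and disagree about its weight. We need representations that disagree about $\theta$, although both have small $p$.

For $\delta\ne0$ and an integer $m$, define the even function

$$T_{m,\sigma}(x)=\operatorname{sign}(m)\sum_{k=1}^{|m|}f_\sigma\{x-(2k-1-|m|)\delta\},\qquad T_m=T_{m,1}.$$

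It has integral $m$ and satisfies

$$T_{m,\sigma}(x+\delta)+f_\sigma(x-m\delta)=T_{m+1,\sigma}(x). \tag{2.1}$$

**Example 1.** Let $f=\phi$ and $\delta=0.02$, and put

$$0.1\,\eta_1=0.9\,T_{21}-0.94\,T_{20},\qquad 0.06\,\eta_2=0.9\,T_{22}-0.94\,T_{21}.$$

Despite the negative coefficients, $\eta_1$ and $\eta_2$ are positive even densities (Appendix A.2). By (2.1),

$$0.9\,\phi(x-0.42)+0.1\,\eta_1(x+0.02)=0.94\,\phi(x-0.40)+0.06\,\eta_2(x).$$

The next result shows that this is the only mechanism when $p<2/3$. Conditions C1 and C2 hold for the normal, logistic and Student densities.

**Proposition 1.** *Assume C1 and C2. Suppose two representations with $p_1,p_2<2/3$ and $\theta_1\neq\theta_2$ give the same density. Then $\delta=\mu_2-\mu_1\ne0$, and there are integers $m_1\ne m_2$ such that*

$$\theta_j=\mu_2+m_j\delta,\qquad w_1m_1-w_2m_2=p_1, \tag{2.2}$$

$$p_1\eta_1=w_1T_{m_1,\sigma_1}-w_2T_{m_2,\sigma_2},\qquad p_2\eta_2=w_1T_{m_1+1,\sigma_1}-w_2T_{m_2+1,\sigma_2}. \tag{2.3}$$

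*Conversely, if (2.2) holds and the right-hand sides in (2.3) are nonnegative, these formulas define two representations of one density.*

Thus, among representations with $p<2/3$, the location is identified unless $\eta$ is a finite linear combination of shifted and rescaled copies of $f$. It is also identified whenever $p<1/2$ is known exactly, because $(1-p)(m_1-m_2)=p$ then has no solution with $m_1\ne m_2$.

## 3. Minimax bias

### 3.1. A normal component

Define

$$b(\epsilon)=\inf_{\vartheta}\ \sup\frac{|\vartheta(g)-\theta|}{\sigma},$$

where the infimum is over all functionals of the density and the supremum is over all representations with $p\le\epsilon$. We write $b_{\rm k}$ when the scale is known, in which case $\sigma=1$, and $b_{\rm u}$ when $\sigma>0$ is unknown. Compact intervals that meet in pairs have a common point. Applying this to the intervals $[\theta-b\sigma,\theta+b\sigma]$ gives

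$$b(\epsilon)=\sup\left\{\frac{|\theta_1-\theta_2|}{\sigma_1+\sigma_2}:\ g_1=g_2,\ p_1,p_2\le\epsilon\right\}. \tag{3.1}$$

**Theorem 1.** *Let $f=\phi$. As $\epsilon\to0$,*

$$b_{\rm k}(\epsilon)\sim\frac13\,\epsilon^{3/2},\qquad b_{\rm u}(\epsilon)\sim\frac{72^{1/4}}{5}\,\epsilon^{5/4}.$$

At $\epsilon=0.1$ these expressions equal $0.0105$ and $0.033$, whereas Huber's bias is $0.140$. Example 1 shows that $b_{\rm k}(0.1)\ge0.01$.

**Remark 1.** The following heuristic explains the exponents. Let two representations have locations $\tau$ apart and contamination centers $\delta$ apart, with the locations at distance about $a$ from the centers. Matching first moments with weights that differ by order $\epsilon$ permits $\tau\approx\epsilon a$. This leaves a third-moment discrepancy of order $\epsilon a^3$. Moving the contamination by $\delta$ can absorb it only if $a^3\lesssim\delta$. Proposition 1 forces $\delta\le\tau$, so $\tau^2\lesssim\epsilon^3$.

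For the normal density, a change of variance can absorb the third-moment discrepancy. The fifth moment then takes its place and gives $\tau^4\lesssim\epsilon^5$. The proof, in Appendix A.3, makes no moment assumption on $\eta$.

### 3.2. Other parametric components

**Theorem 2.** *Suppose $f$ satisfies C1 and C2 and is not a normal density. Then $b_{\rm u}(\epsilon)=O(\epsilon^{3/2})$ as $\epsilon\to0$. If C3 also holds, then*

$$b_{\rm k}(\epsilon)\sim\frac{\epsilon^{3/2}}{3\sqrt{M_f}},\qquad M_f=\min\left\{\sup\frac{f''}{f},\ \sup\frac{-f''}{f}\right\},$$

*so that both $b_{\rm k}$ and $b_{\rm u}$ have exact order $\epsilon^{3/2}$.*

The logistic and Student densities satisfy all three conditions. We have $M_f=1/2$ for the logistic and $M_f=9/8$ for the Cauchy density.

**Remark 2.** The normal density is singled out by the identity $\phi''=-(x\phi)'$. The same identity is known to slow estimation in finite location-scale normal mixtures (Ho and Nguyen, 2016). Here it enlarges the set of locations compatible with a completely known $g$.

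### 3.3. Extension

The orders in Theorem 1 hold in every dimension. Let the first component be $N(\boldsymbol\theta,\boldsymbol\Sigma)$, let $\eta(\mathbf x)=\eta(-\mathbf x)$, and measure bias in Mahalanobis distance. The minimax bias then lies between $b(\epsilon)$ and $\{2+O(\epsilon)\}b(\epsilon)$, uniformly in the dimension. Here $b=b_{\rm k}$ if $\boldsymbol\Sigma=\mathbf I$ is known and $b=b_{\rm u}$ if $\boldsymbol\Sigma$ is unknown.

For the lower bound, append independent standard normal coordinates to the pairs in (3.1). For the upper bound, project two representations of one density on a unit vector $\mathbf v$. By (3.1) and (A.2),

$$|\mathbf v^{\rm T}(\boldsymbol\theta_1-\boldsymbol\theta_2)|\le\{2+O(\epsilon)\}\,b(\epsilon)\,(\mathbf v^{\rm T}\boldsymbol\Sigma_2\mathbf v)^{1/2}.$$

Maximizing over $\mathbf v$ shows that the location of any representation with $p\le\epsilon$ achieves the bound.

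## 4. A rate optimal estimator

Let $f=\phi$, and let $\widehat G$ be the empirical distribution function of $n$ independent observations from (1.2). We write $G$ for the distribution function of a representation. The estimator below combines the minimum distance principle (Donoho and Liu, 1988) with the smallest compatible proportion, as used by Patra and Sen (2016).

Step 1: Fix $\alpha\in(0,1)$ and put $\kappa_n=\{\log(2/\alpha)/(2n)\}^{1/2}$. Enumerate a countable dense set of representations, using the $L_1$ norm for $\eta$ and taking $\sigma=1$ if the scale is known.

Step 2: Retain those with $\|G-\widehat G\|_\infty\le2\kappa_n$.

Step 3: Let $\widehat\theta$ be the location of the first retained representation whose $p$ is within $\kappa_n$ of the infimum over the retained ones. Put $\widehat\theta=0$ if none is retained.

The estimator does not use $\epsilon$. Put $r=3$ if the scale is known and $r=5$ if it is unknown, and let

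$$R_n(\epsilon)=n^{-1/2}+\frac{\epsilon}{\{\log(e+n\epsilon^2)\}^{1/(2r)}}+\epsilon^{r/(r-1)}.$$

**Theorem 3.** *Let $f=\phi$. There are an absolute constant $c>0$ and constants $C,n_0$ depending only on $\alpha$ such that, for all $n\ge n_0$ and $0\le\epsilon\le1/5$,*

$$\sup\Pr\{|\widehat\theta-\theta|>C\sigma R_n(\epsilon)\}\le\alpha,\qquad
\inf_{\widetilde\theta}\ \sup\Pr\{|\widetilde\theta-\theta|\ge c\,\sigma R_n(\epsilon)\}\ge\frac14 .$$

*The suprema are over representations with $p\le\epsilon$, and the infimum is over all estimators.*

**Remark 3.** Under arbitrary contamination the minimax rate is $n^{-1/2}+\epsilon$ (Chen et al., 2018). Symmetry improves its order exactly when $\epsilon\to0$ and $n\epsilon^2\to\infty$. The improvement is slow: the last term of $R_n$ overtakes the middle one only when $\log(e+n\epsilon^2)$ reaches $\epsilon^{-3}$ for known scale, or $\epsilon^{-5/2}$ for unknown scale.

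## 5. Relation to existing estimators

The root-$n$ theorems of Ma and Yao (2015) presuppose identifiability and a nonsingular derivative matrix at a fixed $\eta$, so they do not conflict with Theorem 3. The theorem shows that, for a normal location and fixed $\epsilon>0$, they cannot be made uniform over model (1.2). Their estimating functions have mean zero at every representation of $g$. In Example 1 the population equations therefore have roots with $\theta=0.42$ and with $\theta=0.40$, whichever working model is used.

The median has minimax bias in (1.1), but it does not have the optimal order in (1.2). It attains its worst bias as the contamination moves to infinity, and such contamination can be symmetric about its own center.

The closest minimax results concern mean-shift contamination, where $h$ in (1.1) is a location mixture of $f_\sigma$. For normal $f$ and $\epsilon\le1/4$, Kotekal and Gao (2025) obtained the rate $n^{-1/2}+\epsilon\{\log(e+n\epsilon^2)\}^{-1/2}$, whether or not $\sigma$ is known. Diakonikolas et al. (2026) treat general $f$. In the normal mean-shift model the location is identified for $\epsilon<1/2$. Model (1.2) differs in retaining a bias, and in having a rate that depends on whether the variance is known.

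## 6. Discussion

For the families considered here, symmetry about an unknown center reduces the order of the contamination bias without eliminating it. We have not determined the constant for $b_{\rm u}$ in Theorem 2 or the constants in Theorem 3. The estimator of Section 4 establishes the attainable rate, and a computationally practical version remains to be found. Our expansions use the smoothness and symmetry of $f$, so Laplace or skewed components may lead to other exponents.

## Appendix

### A.1. Regularity conditions and notation

Let $F$ and $\psi$ be the distribution function and characteristic function of $f$.

C1. $f$ is even, continuous and positive, and $xf(x)\to0$ as $x\to\infty$.

C2. $\psi$ is positive, and $\psi(ct)/\psi(t)\to0$ as $t\to\infty$ for every $c>1$.

C3. $f'/f$, $f''/f$ and $f'''/f$ are bounded.

Under C2, $\psi$ decays faster than any power. Hence $f$ is infinitely differentiable and its derivatives vanish at infinity. We assume C1 and C2 throughout.

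An affine change of $x$, with a reflection if necessary, puts any pair of representations in *standard position*: $\mu_2=0$, $\sigma_2=1$ and $\mu_1=-\delta\le0$. All pairs below are in this position. Put $\tau=\theta_1-\theta_2$, let $\kappa$ be an upper bound for $\|G_1-G_2\|_\infty$, and define

$$D(y)=w_1f_{\sigma_1}(y-\theta_1)-w_2f(y-\theta_2),\qquad J(y;a,\sigma)=\int_{-a}^af_\sigma(y+v)\,dv,$$

$$Q(y)=w_1J(y;\theta_1,\sigma_1)-w_2J(y;\theta_2,1),\qquad W(y)=p_1\int_{y-\delta}^{y+\delta}\eta_1(v)\,dv .$$

Then $-Q'(y)=D(y)-D(-y)$. Since $\eta_1$ and $\eta_2$ are even,

$$(g_1-g_2)(y)-(g_1-g_2)(-y)=W'(y)-Q'(y).$$

Integrating over $(y,\infty)$ gives the first of the relations

$$\|Q-W\|_\infty\le2\kappa,\qquad W\ge0,\qquad \int W=2\delta p_1. \tag{A.1}$$

For $\kappa=0$, this is an integrated form of Lemma 1 of Ma and Yao (2015).

If $p_1,p_2\le\epsilon$, the two parametric distribution functions differ by at most $2\epsilon+\kappa$. Evaluating them at $\theta_1$, $\theta_2$ and $\theta_2+1$ gives

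$$\frac{|\tau|}{\min(\sigma_1,1)}\le C(\epsilon+\kappa)\ \text{ if }2\epsilon+\kappa\le0.45,\qquad \sigma_1=1+O(\epsilon+\kappa)\ \text{ as }\epsilon+\kappa\to0. \tag{A.2}$$

### A.2. Proof of Proposition 1 and verification of Example 1

Here $Q=W$. Taking Fourier transforms,

$$w_1\psi(\sigma_1t)\sin(\theta_1t)-w_2\psi(t)\sin(\theta_2t)=p_1\widehat\eta_1(t)\sin(\delta t). \tag{A.3}$$

Fourier identities of this type are also the tool of Bordes et al. (2006) and Hohmann and Holzmann (2013). Dividing by $t$ and letting $t\to0$ gives $w_1\theta_1-w_2\theta_2=p_1\delta$.

If $\delta=0$, then $\sin(\theta_1t)$ and $\sin(\theta_2t)$ have the same sign for every $t$, which forces $\theta_1=\theta_2$. Hence $\delta>0$. Put $\alpha_j=\pi\theta_j/\delta$. The right side of (A.3) vanishes at $t=k\pi/\delta$ for $k=1,2,\ldots$, and we claim that $\sin\alpha_1=\sin\alpha_2=0$. By the case $k=1$, it suffices that one of them vanishes.

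If $\sigma_1>1$, C2 gives $\sin(k\alpha_2)\to0$. Writing $\alpha_2=(k+1)\alpha_2-k\alpha_2$ then shows that $\sin\alpha_2=0$. If $\sigma_1<1$, the same argument applies to $\alpha_1$.

If $\sigma_1=1$ and neither sine vanishes, the cases $k=1,2$ give $w_1\sin\alpha_1=w_2\sin\alpha_2$ and $\cos\alpha_1=\cos\alpha_2$. Thus $w_1=w_2$ and $\tau\in2\delta\mathbb Z$. Then $w_1\tau=p_1\delta$ gives $p_1\ge2w_1$, contrary to $p_1<2/3$.

This proves (2.2). The transform of $T_{m,\sigma}$ is $\psi(\sigma t)\sin(m\delta t)/\sin(\delta t)$, so (A.3) gives the first formula in (2.3). The second follows from $p_2\eta_2=D+p_1\eta_1(\cdot+\delta)$ and (2.1). For the converse, the right sides of (2.3) are even and have integrals $p_1$ and $p_2$, and (2.1) gives $g_1=g_2$. □

We now verify Example 1. Let $Z_m$ be uniform on the $m$ shifts in $T_m$, so that $EZ_m^2=(m^2-1)\delta^2/3$. For convex $v$,

$$Ev(Z_m)\le Ev(Z_{m+1}). \tag{A.4}$$

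Indeed, let $v_0,\ldots,v_m$ be the values of $v$ at the successive support points of $Z_{m+1}$, with mean $\bar v$. The support of $Z_m$ consists of their midpoints, so $mEv(Z_m)\le\sum v_i-(v_0+v_m)/2\le m\bar v$.

For $f=\phi$ we have $T_m(x)=m\phi(x)E\{1-Z_m^2/2+v(Z_m)\}$, where

$$v(u)=e^{-u^2/2}\cosh(xu)-1+u^2/2 .$$

This function is nonnegative and convex on $|u|\le1/2$, because $e^{-u^2/2}-1+u^2/2$ and all $u^{2k}e^{-u^2/2}$ with $k\ge1$ are. For $m=20,21$ we have $0.9(m+1)>0.94m$, so by (A.4) the contribution of $v$ to $0.9T_{m+1}-0.94T_m$ is nonnegative. The remaining terms give

$$0.1\,\eta_1\ge(0.1-0.05432)\phi>0,\qquad 0.06\,\eta_2\ge(0.06-0.05852)\phi>0.$$

### A.3. Proof of Theorem 1

We prove three lemmas, the first two for general $f$. Put $(r,\beta)=(5,-45)$ if $f=\phi$ and the scale is unknown. Put $(r,\beta)=(3,3)$ if the scale is known or $f$ is not normal. Let

$$e_0=f,\qquad e_1=-(xf)',\qquad e_2=f^{(r-1)} .$$

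When the scale is known, $e_1$ is omitted and its coefficient is zero.

These functions are linearly independent. For $r=5$ they are $\phi,\phi'',\phi^{(4)}$. For $r=3$, integrating a relation $\sum\gamma_ie_i=0$ over the line gives $\gamma_0=0$. Integrating it up to $x$ then gives $\gamma_2f'=\gamma_1xf$. Either $\gamma_1=\gamma_2=0$, or $\gamma_1\ne0$ and $f$ is normal, which is excluded.

A nonnegative function $\sum\gamma_ie_i$ has integral $\gamma_0$, so independence bounds its coefficients by a multiple of $\gamma_0$. Therefore

$$\Gamma=\max\{|\gamma_2|:\ f+\gamma_1e_1+\gamma_2e_2\ge0\}$$

is finite and attained, say at $(\gamma_1^*,\gamma_2^*)$. Moreover, $\sum\gamma_ie_i\ge0$ implies $|\gamma_2|\le\Gamma\gamma_0$. Define

$$K=|\beta|\,\Gamma\max_{0\le\lambda\le1}\lambda(1-\lambda)^{r-1}=|\beta|\,\Gamma\,\frac{(r-1)^{r-1}}{r^r}.$$

For $f=\phi$, the behavior at infinity forces $\gamma_2\ge0$. With known scale, evaluation at $0$ gives $\gamma_2\le1$, with equality for $\phi+\phi''=x^2\phi$. With unknown scale, evaluation at $1$ gives $\gamma_2\le1/2$, with equality for $\phi+2\phi''+\phi^{(4)}/2=(x^2-1)^2\phi/2$. Thus, for $f=\phi$,

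$$(\gamma_1^*,\gamma_2^*,K)=\left(0,1,\tfrac49\right)\ \text{ if }r=3,\qquad (\gamma_1^*,\gamma_2^*,K)=\left(2,\tfrac12,\tfrac{1152}{625}\right)\ \text{ if }r=5. \tag{A.5}$$

**Lemma 1.** *Let $\theta_1,\theta_2\to0$ and $\sigma_1,w_1,w_2\to1$. Then $Q/2=\sum_ic_i\{e_i+o(1)\}$, where $c_0=w_1\theta_1-w_2\theta_2$,*

$$c_1=\begin{cases}w_2\theta_2(\sigma_1-1),&r=3,\\ w_2\theta_2\{\sigma_1^2-1+(\theta_1^2-\theta_2^2)/3\}/2,&r=5,\end{cases}
\qquad c_2=\frac{w_2\theta_2(\theta_1^{r-1}-\theta_2^{r-1})}{(r-1)\beta}.$$

*The $o(1)$ terms tend to zero locally uniformly, and in the Schwartz space if $f=\phi$. If $\theta_1\sim\theta_2$, then $c_2\sim\tau\theta_2^{r-1}/\beta$.*

*Proof.* Write $J=2aU$ with $U(y)=\frac12\int_{-1}^1f_\sigma(y+av)\,dv$, and let $U_j$ correspond to $(a,\sigma)=(\theta_j,\sigma_j)$. Then

$$Q/2=c_0U_1+w_2\theta_2(U_1-U_2).$$

We express $U_1-U_2$ as the integral of a gradient along a segment, in suitable coordinates.

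For $r=3$ use $(\sigma,z)$ with $z=a^2$. Then $\partial_\sigma U\to e_1$ and

$$\partial_zU=\frac18\int_{-1}^1(1-v^2)f_\sigma''(y+av)\,dv\to f''/6 .$$

For $r=5$ use $V=\sigma^2+a^2/3$ and $z=a^4$. The transform of $U$ is $e^{-Vt^2/2}\chi(at)$, where

$$\chi(x)=e^{x^2/6}\,\frac{\sin x}{x}=1-\frac{x^4}{180}+\cdots .$$

Its $z$-derivative is $t^4e^{-Vt^2/2}\chi'(x)/(4x^3)$ at $x=at$. The function $\chi'(x)/(4x^3)$ is entire and equals $-1/180$ at zero. It and $\chi$, together with each of their derivatives, are $O(e^{x^2/5})$ on the real line. Hence $\partial_VU\to\phi''/2$ and $\partial_zU\to-\phi^{(4)}/180$ in the Schwartz space. □

**Lemma 2.** *Consider a sequence of pairs with $p_1\le p_2\le\epsilon\to0$. Suppose $d>0$ satisfies $\delta\le d\to0$ and $\kappa=o(\epsilon d)$. Then $|\tau|^r\le\{K+o(1)\}\epsilon^rd$.*

*Proof.* Otherwise there are $c>0$ and a subsequence along which $|\tau|^r\ge(K+c)\epsilon^rd$. In particular $\epsilon d=o(\tau)$. By (A.2), $\tau\to0$ and $\sigma_1\to1$. By (A.1), uniformly over intervals $I$ of any fixed length,

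$$Q\ge-o(\epsilon d),\qquad\int_I|Q|\le2dp_1+o(\epsilon d). \tag{A.6}$$

We use the following consequence. Suppose a translate of $Q$ equals $\sum b_i\{v_i+o(1)\}$ locally uniformly, where the $v_i$ are continuous and linearly independent. They are then independent on some bounded interval, so every $b_i$ is $O(\epsilon d)$.

Pass to a subsequence with $\theta_2\to a\in[-\infty,\infty]$.

*Case $0<|a|<\infty$.* Such an expansion holds with coefficients $(w_1-w_2,\tau,\sigma_1-1)$ and functions $J,\partial_aJ,\partial_\sigma J$ at $(a,1)$, namely

$$F(y+a)-F(y-a),\quad f(y+a)+f(y-a),\quad (y-a)f(y-a)-(y+a)f(y+a).$$

To see that they are independent, sum a linear relation over $y+2a\mathbb Z$. The first function telescopes to $\operatorname{sign}(a)$ and the third to $0$. The periodized second function is not constant, since $\psi(\pi/a)\ne0$. So its coefficient vanishes, and then so does that of the first. The third function is nonzero because $xf(x)$ is not periodic. Hence $\tau=O(\epsilon d)$, a contradiction.

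*Case $|a|=\infty$.* The translate $Q(y+\theta_2)$ has an expansion with the same coefficients and with functions $\mathbf 1(a>0)-F(y)$, $f(y)$ and $yf(y)$. These are independent, and we reach the same contradiction.

*Case $a=0$.* Lemma 1 gives $c_i=O(\epsilon d)$. Along a subsequence, $c_i/(\epsilon d)\to\gamma_i$ and $p_1/\epsilon\to\lambda$. By (A.6), the function $\sum\gamma_ie_i$ is nonnegative with integral at most $\lambda$. Hence $|\gamma_2|\le\Gamma\lambda$.

Next, $c_0=w_1\tau+(p_2-p_1)\theta_2=o(\tau)$, so $|\tau|\sim(p_2-p_1)|\theta_2|$ and $\theta_1\sim\theta_2$. Therefore

$$|\tau|^r\sim|\beta c_2|\,(p_2-p_1)^{r-1}\le\{|\beta|\Gamma\lambda(1-\lambda)^{r-1}+o(1)\}\,\epsilon^rd\le\{K+o(1)\}\,\epsilon^rd,$$

again a contradiction. □

**Lemma 3.** *Let $f=\phi$, fix $\xi\in(0,1)$, and let $\epsilon,\delta\downarrow0$. Eventually there are pairs with $p_1,p_2\le\epsilon$ and $\sigma_1\to1$, with $\sigma_1=1$ if the scale is known, such that*

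$$|\tau|^r\sim\xi^{r+1}K\epsilon^r\delta,\qquad\|\sqrt{g_1}-\sqrt{g_2}\|_2=O(\epsilon e^{-1/\delta^2}).$$

*If $\delta^{r-1}=\xi^{r+1}K\epsilon^r$, the pairs can be chosen with $g_1=g_2$ and $|\tau|=\delta$.*

*Proof. Step 1: parameters.* Put $\gamma_i=\xi^2\gamma_i^*/r$ for $i=1,2$. Let $\{\lambda_1,\lambda_2\}=\{\xi,\xi/r\}$, ordered so that $\beta\gamma_2/(\lambda_1-\lambda_2)>0$. Then

$$h_j:=\lambda_jf+\gamma_1e_1+\gamma_2e_2\ge\xi(1-\xi)f/r. \tag{A.7}$$

Choose any sequences satisfying

$$\theta_2\sim\left(\frac{\beta\gamma_2\delta}{\lambda_1-\lambda_2}\right)^{1/r},\qquad\tau\sim(\lambda_1-\lambda_2)\,\epsilon\,\theta_2,$$

and put $\theta_1=\theta_2+\tau$. Then $\delta=o(\theta_2)$ and $|\tau|^r\sim\xi^{r+1}K\epsilon^r\delta$. If $\delta^{r-1}=\xi^{r+1}K\epsilon^r$, we may and do take $|\tau|=\delta$ and $\theta_2\in\delta\mathbb Z$.

We use unnormalized weights until Step 4:

$$w_1=1,\qquad w_2=\frac{\theta_1-\lambda_1\epsilon\delta}{\theta_2}=1+\{\lambda_1-\lambda_2+o(1)\}\epsilon .$$

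Put $\sigma_1=1$ if $r=3$. If $r=5$, put

$$\sigma_1^2=1+\frac{\theta_2^2-\theta_1^2}{3}+\frac{2\gamma_1\epsilon\delta}{w_2\theta_2}.$$

In both cases $\tau$ and $\sigma_1-1$ are $o(\epsilon)$, and $(c_0,c_1,c_2)/(\epsilon\delta)\to(\lambda_1,\gamma_1,\gamma_2)$.

*Step 2: the symmetric components.* Define

$$A_1(y)=D(y)-D(-y),\qquad A_2(y)=D(y-\delta)-D(-y-\delta),$$

$$s_j(x)=\sum_{k\ge0}A_j\{|x|+(2k+1)\delta\}.$$

By Lemma 1, $A_1/(2\epsilon\delta)=-Q'/(2\epsilon\delta)\to-h_1'$ in the Schwartz space. Also $D/\epsilon\to(\lambda_2-\lambda_1)\phi$ in that space, and

$$A_2(y)-A_1(y)=-\int_0^\delta\{D'(y-v)-D'(-y-v)\}\,dv .$$

Hence $A_2/(2\epsilon\delta)\to-h_2'$. Now $s_j(x)/\epsilon$ is a Riemann sum of mesh $2\delta$ for the integral of $A_j/(2\epsilon\delta)$ over $(|x|,\infty)$. It therefore converges uniformly to $h_j(x)$ and is dominated by $C/(1+x^2)$. In particular, $\int s_j\sim\lambda_j\epsilon$.

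*Step 3: positivity.* By (A.7), $s_j$ is eventually positive on any fixed bounded interval. It suffices to find a fixed $y_0$ such that eventually $A_j>0$ on $[y_0,\infty)$.

Put $a_i=\theta_i+(j-1)\delta$ and $b_i=a_i/\sigma_i^2$. Then $A_j=B_1-B_2$, where

$$B_i(y)=2w_i\,\phi_{\sigma_i}(y)\,e^{-a_i^2/(2\sigma_i^2)}\sinh(b_iy).$$

Let $\ell(z)=\log\{B_1(\sqrt z)/B_2(\sqrt z)\}$ for $z>0$. The product formula for $\sinh$ gives

$$\ell(z)=\text{const}+\frac{1-\sigma_1^{-2}}2\,z+\sum_{k\ge1}\log\frac{1+b_1^2z/(\pi k)^2}{1+b_2^2z/(\pi k)^2}.$$

If $r=3$, then $\tau>0$ and $\sigma_1=1$. So $b_1>b_2>0$ and $\ell$ is increasing. If $r=5$, then $\tau<0$ and $\sigma_1>1$. So $0<b_1<b_2$, and $\ell$ is convex because the $k$th summand has second derivative

$$(z+\pi^2k^2/b_2^2)^{-2}-(z+\pi^2k^2/b_1^2)^{-2}>0.$$

For fixed $y>0$,

$$\frac{\theta_2}{\epsilon\delta}\{e^{\ell(y^2)}-1\}=\frac{\theta_2A_j(y)}{\epsilon\delta B_2(y)}\to\frac{-h_j'(y)}{y\phi(y)} .$$

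The limit is a polynomial of degree $r-1$ with leading coefficient $\gamma_2>0$. Thus, for a sufficiently large fixed $y_0$, eventually $0<\ell\{(y_0-1)^2\}<\ell(y_0^2)$. Monotonicity or convexity now gives $\ell>0$ on $[y_0^2,\infty)$, as required.

*Step 4: the distance.* Put $u_j(y)=w_j\phi_{\sigma_j}(y-\theta_j)+s_j(y-\mu_j)$ and $g_j=u_j/\int u_j$. Then $g_j$ has the form (1.2) with $p_j\sim\lambda_j\epsilon$, so eventually $p_j\le\epsilon$.

Substitute the series into $u_1-u_2=D+s_1(\cdot+\delta)-s_2$. All terms cancel for $y\ge0$ and for $y\le-\delta$. For $-\delta<y<0$ what remains is

$$P(y)=\sum_{k\in\mathbb Z}\{D(y+2k\delta)-D(-y-2k\delta)\}.$$

If $\theta_1,\theta_2\in\delta\mathbb Z$, the periodization of $D$ is even. Then $P=0$ and $g_1=g_2$.

In general $|\widehat D(t)|\le C\epsilon e^{-t^2/3}$, and $P$ has mean zero over a period. Poisson summation gives

$$\|P\|_\infty\le\delta^{-1}\sum_{k\ne0}|\widehat D(k\pi/\delta)|=O(\epsilon e^{-1/\delta^2}).$$

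Since $\int u_1\ge1$ and $u_1$ is bounded away from zero on $(-\delta,0)$,

$$\|\sqrt{g_1}-\sqrt{g_2}\|_2\le2\|\sqrt{u_1}-\sqrt{u_2}\|_2=O(\|P\|_\infty).\qquad\square$$

We now prove Theorem 1. Take any sequence of pairs with $g_1=g_2$, $\tau\ne0$ and $p_1\le p_2\le\epsilon\to0$. Proposition 1 and (A.2) give $\delta\le|\tau|\to0$ and $\sigma_1\to1$. Lemma 2 with $d=|\tau|$ and $\kappa=0$ yields $|\tau|^{r-1}\le\{K+o(1)\}\epsilon^r$. By (3.1),

$$b(\epsilon)\le\tfrac12\{K+o(1)\}^{1/(r-1)}\,\epsilon^{r/(r-1)}. \tag{A.8}$$

This argument uses only C1 and C2. For $f=\phi$, the last assertion of Lemma 3 gives the matching lower bound on letting $\xi\uparrow1$. Inserting (A.5) completes the proof. □

### A.4. Proof of Theorem 2

Here $r=3$, so (A.8) gives $b_{\rm u}(\epsilon)=O(\epsilon^{3/2})$.

Now assume C3 and let the scale be known. We have $f+\gamma f''\ge0$ exactly when

$$-1/\sup(f''/f)\le\gamma\le1/\sup(-f''/f).$$

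Hence $\Gamma=1/M_f$ and $K=4/(9M_f)$, and (A.8) is the asserted upper bound.

For the lower bound, choose the parameters as in Step 1 of Lemma 3, with $\delta^2=\xi^4K\epsilon^3$. That step does not use normality when $r=3$. Thus $\theta_j=m_j\delta$, with $|m_1-m_2|=1$, $m_j\to\infty$ and $m_j\delta\to0$. Put

$$s_1=w_1T_{m_1}-w_2T_{m_2},\qquad s_2=w_1T_{m_1+1}-w_2T_{m_2+1}.$$

Their integrals are $\lambda_1\epsilon$ and $\{\lambda_2+o(1)\}\epsilon$.

By (A.4), the function $k_m(v)=E(Z_{m+1}-v)_+-E(Z_m-v)_+$ is nonnegative. It is supported on $[-m\delta,m\delta]$ and has integral $(2m+1)\delta^2/6$. Taylor's formula and C3 give, uniformly on the line as $m\delta\to0$,

$$\frac{T_m}m=f+o(f),\qquad\frac{T_{m+1}}{m+1}-\frac{T_m}m=f''*k_m=\frac{(2m+1)\delta^2}6\{f''+o(f)\}.$$

Write

$$s_1=\lambda_1\epsilon\,\frac{T_{m_1}}{m_1}+w_2m_2\left(\frac{T_{m_1}}{m_1}-\frac{T_{m_2}}{m_2}\right),$$

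and decompose $s_2$ in the same way. Since $(m_1-m_2)m_2^2\delta^2/3=\tau\theta_2^2/(3\delta)\sim\gamma_2\epsilon$, we obtain $s_j=\epsilon\{h_j+o(f)\}$. By (A.7) both functions are eventually positive.

Divide $w_j$ and $s_j$ by $1+\lambda_1\epsilon$. The converse in Proposition 1 gives two representations of one density with $p_1,p_2\le\epsilon$ and $|\tau|=\delta$. Letting $\xi\uparrow1$ gives the constant. The last assertion follows from $b_{\rm k}\le b_{\rm u}$. □

### A.5. Proof of Theorem 3

**Lemma 4.** *Let $f=\phi$, $\kappa>0$ and $2\epsilon+\kappa\le0.45$. For an absolute constant $C$, every pair with $p_1,p_2\le\epsilon$ and $\|G_1-G_2\|_\infty\le\kappa$ satisfies*

$$\frac{|\tau|}{\min(\sigma_1,\sigma_2)}\le C\left[\kappa+\frac{\epsilon}{\{\log(e+\epsilon/\kappa)\}^{1/(2r)}}+\epsilon^{r/(r-1)}\right].$$

*Proof. Step 1: reduction to separated centers.* Suppose the ratio of the left side to the bracket tends to infinity along a sequence, labeled so that $p_1\le p_2$. By (A.2), $\epsilon\to0$ and $\rho:=\kappa/\epsilon\to0$, and both $\tau$ and $\sigma_1-1$ are $O(\epsilon)$. With $L=\log(1/\rho)$, the assumption implies

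$$L^{-1/2}+|\tau|=o\{(|\tau|/\epsilon)^r\}.$$

Let $d$ be the geometric mean of $L^{-1/2}+|\tau|$ and $(|\tau|/\epsilon)^r$. Then $d\to0$, $\kappa=o(\epsilon d)$ and $\epsilon^rd=o(|\tau|^r)$. Lemma 2 shows that eventually $\delta>d$.

Let $t$ be the least multiple of $\pi/\delta$ that is at least $1$, and put $u=t\tau$. Since $t\le1+\pi/d$ and $L^{-1/2}+|\tau|=o(d)$,

$$t^2=o(L),\qquad u\to0,\qquad|u|\ge\epsilon/L\ \text{ eventually}. \tag{A.9}$$

*Step 2: three Fourier coefficients.* Put $N=\rho^{-1/3}$ and $S=\{-\theta_2,\theta_2\}$. For $k\in\{1,2,3\}$, define

$$v(y)=\left\{1-\frac{\operatorname{dist}(y,S)}{N\delta}\right\}_+\mathbf 1\{\operatorname{dist}(y,S+2\delta\mathbb Z)\le N\}\,\sin(kty).$$

The last two factors have period $2\delta$, and the first has Lipschitz constant $1/(N\delta)$. Thus

$$\left|\int vW'\right|=p_1\left|\int\eta_1(x)\{v(x-\delta)-v(x+\delta)\}\,dx\right|\le\frac{2\epsilon}N .$$

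The support of the first factor is covered by $O(N)$ periods. In each period, the indicator selects at most three intervals of total length at most $4N$. So $v$ has total variation $O(tN^2)$, and integration by parts with (A.1) gives

$$\int v\,(Q'-W')=O(\kappa tN^2).$$

Finally, $|v(y)-\sin(kty)|\le(1+1/\delta)\operatorname{dist}(y,S)/N$. Since $|Q'(y)|\le|D(y)|+|D(-y)|$ and $\int|y-\theta_2||D(y)|\,dy=O(\epsilon)$,

$$\int\{v(y)-\sin(kty)\}\,Q'(y)\,dy=O(\epsilon t/N).$$

Together these bounds give $\int Q'(y)\sin(kty)\,dy=O(\epsilon t\rho^{1/3})$, that is,

$$w_1e^{-\sigma_1^2k^2t^2/2}\sin(kt\theta_1)-w_2e^{-k^2t^2/2}\sin(kt\theta_2)=O(\epsilon t\rho^{1/3}).$$

Put $\alpha_j=t\theta_j$, $\zeta=\epsilon\rho^{1/4}$, $\omega=w_1/w_2$ and $q=\exp\{-(\sigma_1^2-1)t^2/2\}$. Then $\omega=1+O(\epsilon)$. By (A.9), $q=\rho^{o(1)}$ and

$$\omega q^{k^2}\sin(k\alpha_1)-\sin(k\alpha_2)=O(\zeta),\qquad k=1,2,3. \tag{A.10}$$

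*Step 3: the contradiction.* Subtracting a common multiple of $\pi$ from $\alpha_1$ and $\alpha_2$ preserves (A.10) and $\alpha_1-\alpha_2=u$. Along a subsequence we may therefore assume $\alpha_2\to a\in[-\pi/2,\pi/2]$.

Suppose $a\ne0$. The case $k=1$ gives $q\to1$, and the left side of (A.10) equals

$$(\log\omega+k^2\log q)\{\sin(ka)+o(1)\}+u\{k\cos(ka)+o(1)\}.$$

The matrix with rows $(\sin ka,\ k^2\sin ka,\ k\cos ka)$, $k=1,2,3$, has determinant $-16\sin^6a\neq0$. Hence $u=O(\zeta)$, contradicting (A.9).

Suppose $a=0$. If $\alpha_2=O(\zeta)$ along a subsequence, the case $k=1$ gives $\alpha_1=O(\zeta/q)$, again contradicting (A.9). So $\zeta=o(\alpha_2)$. Divide (A.10) by $\sin(k\alpha_2)$, which shows that $\alpha_1/\alpha_2>0$, and take logarithms:

$$\log\frac{\omega\alpha_1}{\alpha_2}+k^2\left(\log q-\frac{\alpha_1^2-\alpha_2^2}6\right)-\{k^4+o(1)\}\frac{\alpha_1^4-\alpha_2^4}{180}=O\left(\frac{\zeta}{|\alpha_2|}\right).$$

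The vectors $(1,k^2,k^4)$, $k=1,2,3$, are independent. Hence $\log(\omega\alpha_1/\alpha_2)$ and $\alpha_1^4-\alpha_2^4$ are both $O(\zeta/|\alpha_2|)$.

The first bound gives $|u|=O(\epsilon|\alpha_2|+\zeta)$. As $\zeta=o(u)$, this means $|u|=O(\epsilon|\alpha_2|)$. The second gives $|u|\alpha_2^4=O(\zeta)$. Therefore $|u|^5=O(\epsilon^4\zeta)=O(\epsilon^5e^{-L/4})$, contradicting (A.9). □

*Upper bound.* The inequality $\Pr(\|\widehat G-G\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990) shows that $\|\widehat G-G\|_\infty\le\kappa_n$ with probability at least $1-\alpha$. On this event, Step 2 of the estimator retains representations arbitrarily close to the true one. The selected representation thus has proportion at most $\epsilon+\kappa_n$, and its distribution function is within $3\kappa_n$ of $G$.

Choose $n_0$ so that $\kappa_n\le0.01$ for $n\ge n_0$, and apply Lemma 4 with $(\epsilon+\kappa_n,3\kappa_n)$ in place of $(\epsilon,\kappa)$. Since $\kappa_n$ is a constant multiple of $n^{-1/2}$, the resulting bound is at most $CR_n(\epsilon)$.

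*Lower bound.* For a pair of representations put $\Delta=|\tau|/(\sigma_1+\sigma_2)$. The events $\{|\widetilde\theta-\theta_j|<\Delta\sigma_j\}$, $j=1,2$, are disjoint. If the two laws of the sample are within $1/2$ in total variation, then for some $j$ the $j$th event fails with probability at least $1/4$ under the $j$th law. It suffices to supply such a pair for each term of $R_n(\epsilon)$.

For the first term take $p_1=p_2=0$, $\sigma_1=1$ and $\tau=n^{-1/2}$. For the last term use (3.1), Theorem 1 and the monotonicity of $b(\epsilon)$.

For the middle term apply Lemma 3 with $\xi=1/2$ and $\delta=\{\log(n\epsilon^2)\}^{-1/2}$. As $\epsilon\to0$ and $n\epsilon^2\to\infty$, it gives

$$\Delta\ge c\,\epsilon\{\log(n\epsilon^2)\}^{-1/(2r)},\qquad n\|\sqrt{g_1}-\sqrt{g_2}\|_2^2=O\{1/(n\epsilon^2)\}\to0 .$$

Hence there are constants $\epsilon_0,C_0>0$ such that a suitable pair exists whenever $\epsilon\le\epsilon_0$ and $n\epsilon^2\ge C_0$. Outside that range, the middle term is at most a constant times the sum of the other two. □
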